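# DIMENSION-FREE MINIMAX EXPONENTS FOR POST-PROCESSING THE URN ALGORITHM FOR QUASI-STATIONARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Keywords: Quasi-stationary distribution, stochastic approximation, urn process, minimax lower bound.

**Abstract**

The urn algorithm estimates a quasi-stationary distribution by restarting an absorbed Markov chain from its own occupation measure. Blanchet, Glynn and Zheng proved square-root convergence under an eigenvalue condition, and removed the condition by changing the restart rule and averaging. We determine what can be achieved, uniformly in the number of states, when the restart rule is kept and only the output is processed. Consider chains with principal eigenvalue $\lambda$ whose other modes decay at least as fast as $(\lambda\gamma)^t$, with uniformly controlled prefactors and initial law. A bounded quasi-stationary expectation can be estimated from $n$ tours at rate $n^{-1/2}$, uniformly over this class, if and only if $2\lambda\log(1/\gamma)>1-\lambda$. Otherwise we find the optimal exponent, and attain it up to logarithmic factors by discarding samples according to their genealogy. As $\lambda\to1$, the critical ratio of the second decay rate to the first is $3/2$, against $2$ for the occupation measure. The lower bounds hold for all estimators. They use normal transition matrices, of size depending on $n$, started from the quasi-stationary distribution.

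2020 Mathematics Subject Classification: Primary 60J22; Secondary 60J10, 60J80, 62C20

## 1. Introduction

A simple way to simulate a quasi-stationary distribution is to run the chain until absorption, restart it from a uniformly chosen point of its past, and repeat. This urn algorithm goes back to [1]. It never forms the transition matrix, so it can be used on very large state spaces.

Blanchet, Glynn and Zheng [5] proved a Central Limit Theorem for the occupation measure when the principal eigenvalue $\lambda$ and every other eigenvalue $\bar\lambda$ satisfy

$$\operatorname{Re}\frac1{1-\bar\lambda}<\frac12\cdot\frac1{1-\lambda}.\tag{1}$$

When (1) fails, the occupation measure can converge at a slower polynomial rate, which is known from [3, 4, 8]. The remedy in [5] combines step sizes $n^{-\alpha}$, $1/2<\alpha<1$, with Polyak–Ruppert averaging. The first ingredient changes the simulation, while the second only processes its output. We ask how far processing alone can go. Since the algorithm is meant for large state spaces, we require guarantees that do not depend on the number of states.

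Our contributions are as follows.

- We find the exact threshold for a dimension-free square-root rate, and the minimax exponent beyond it, over the class in Definition 2.1 (Theorem 3.1). On this class, neither (1) nor the exponent of the occupation measure is optimal.
- We give an explicit estimator attaining that exponent (Theorem 4.1). It has one tuning parameter, chosen from the parameters of the class.
- We show that the loss caused by the Doeblinization device of [5] cannot be repaired by any estimator, uniformly over the class (Section 4.2).
- We show that the obstruction persists, for small enough gaps, under step sizes $q/n$ with any fixed $q$ (Proposition 4.1) and for reversible chains (Proposition 4.2).

The closest work concerns Markov chains indexed by trees, of which urns are an instance [9]. Rohe [12] identified a threshold at which the sample mean of such a chain loses the square-root rate. Roch and Rohe [11] recovered that rate by generalized least squares, for a fixed reversible chain with known covariances on a binary tree. Ané, Ho and Roch [2] found a phase transition for estimating the mean of an Ornstein–Uhlenbeck process from the leaves of a tree. In our problem every vertex is observed, the chain is unknown, and the bounds are uniform over chains.

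We borrow several techniques. The continuous-time embedding is from [3]. Restricting lines of descent by a barrier, and estimating the barrier probability by cyclic shifts, are devices from branching random walk [6, 10]. Our covering bound is in the spirit of the cutset bounds in [2, 7].

Section 2 defines the class of chains, and Section 3 states the main result. Section 4 presents the estimator and some variations. The proofs are in Sections 5 to 7.

## 2. Quasi-stationary Distributions: The Class of Chains

Let $Q$ be an irreducible substochastic matrix on $\{1,\dots,d\}$ with principal eigenvalue $\lambda\in(0,1)$. Its quasi-stationary distribution $\mu_*$ is the probability vector with $\mu_*'Q=\lambda\mu_*'$. We write $\mathbf e$ for the vector of ones and $\|\cdot\|$ for the norm of $L^2(\mu_*)$. We wish to estimate $\mu_*'f$, where $|f|\le1$. Put $\bar f=f-(\mu_*'f)\mathbf e$, and let $\nu$ be the law of the initial state.

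**Definition 2.1.** Fix $\lambda,\gamma\in(0,1)$ and $C\ge1$. The class $\mathcal Q=\mathcal Q(\lambda,\gamma,C)$ consists of all such triples $(Q,\nu,f)$, with $d$ arbitrary, for which

$$\nu\le C\mu_*,\qquad C^{-1}\lambda^t\mathbf e\le Q^t\mathbf e\le C\lambda^t\mathbf e,\qquad \|Q^t\bar f\|\le C(\lambda\gamma)^t\qquad(t\ge0).\tag{2}$$

A given triple satisfies (2) for some $C$ whenever the non-principal eigenvalues of $Q$ have modulus less than $\lambda\gamma$.

The lower bounds use two smaller classes. In $\mathcal N=\mathcal N(\lambda,\gamma)$ we require $\nu=\mu_*$ and $Q=\lambda P$, where $P$ is stochastic, is normal on $L^2(\mu_*)$, and has non-principal eigenvalues of modulus at most $\gamma$. In $\mathcal R\subset\mathcal N$ we also require $P$ to be reversible. By the spectral theorem, $\mathcal N\subset\mathcal Q(\lambda,\gamma,1)$.

## 3. Minimax Analysis of the Algorithm

### 3.1. The Algorithm and Its Genealogy

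The urn starts with one ball, the root $o$, whose state has law $\nu$. At each iteration we select a ball uniformly and run the chain from its state until absorption. This run is a *tour*. We add one ball for each transient position of the tour, including the starting position.

Notation:

- $X_v$ is the state of ball $v$, and $\mu_n$ is the empirical distribution of the states after $n$ tours.
- The parent of the first ball of a tour is the selected ball. The parent of any later ball is its predecessor in the tour. The resulting tree after $n$ tours is $\mathcal T_n$. Every ball counts as its own ancestor and descendant.
- The first ball of a tour is a *copy* of its parent. All other balls, including $o$, are *fresh*.
- The *age* $A_v$ is the number of transitions of the chain on the path from $o$ to $v$. Thus $A_o=0$, a copy has the age of its parent, and any other ball is one unit older than its parent.

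If only states were recorded, the genealogy can be generated afterwards. For each tour, choose the parent uniformly among the earlier balls having its starting state.

An *estimator* is any function, possibly randomized, of $d$, $f$, the tree $\mathcal T_n$ and the states of its balls. It may depend on $\lambda,\gamma,C$. For a class $\mathcal C$, let $r_n(\mathcal C)$ be the infimum of those $\delta$ for which some estimator $\hat f_n$ satisfies

$$\sup_{\mathcal C}\,\mathbb P\big(|\hat f_n-\mu_*'f|>\delta\big)\le\tfrac14 .$$

### 3.2. Main Result: Threshold and Exponent

Define

$$\ell=\log\frac1\gamma,\qquad \Delta=\frac{\lambda\ell}{1-\lambda},\qquad \xi=\min_{1\le z<1/\lambda}\frac{(1-\lambda)\ell}{(1-\lambda z)(\log z+2\ell)}.\tag{3}$$

The last denominator is strictly log-concave in $\log z$, so the minimizer $z_*$ is unique. If $\Delta\ge1/2$, then $z_*=1$ and $\xi=1/2$. If $\Delta<1/2$, then $\xi<1/2$. For $\Delta\le1/2$, differentiation gives

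$$1-\lambda z_*=\lambda z_*(\log z_*+2\ell).\tag{4}$$

**Theorem 3.1.** *There are constants $c,K>0$, depending only on $\lambda,\gamma,C$, such that the following hold for all large $n$.*

*(i) If $\Delta>1/2$, then $cn^{-1/2}\le r_n(\mathcal N)\le r_n(\mathcal Q)\le Kn^{-1/2}$.*

*(ii) If $\Delta\le1/2$, then $cn^{-\xi}\le r_n(\mathcal N)\le r_n(\mathcal Q)\le n^{-\xi}(\log n)^K$.*

*Moreover, $n^{1/2}r_n(\mathcal N)\to\infty$ when $\Delta=1/2$. Hence $r_n(\mathcal Q)=O(n^{-1/2})$ if and only if $\Delta>1/2$.*

*Sketch of Proof of Theorem 3.1:* Two balls are strongly correlated when few transitions separate them from their common ancestor. For the upper bound we discard the lines of descent that have aged too slowly. When $\Delta>1/2$ a positive fraction of the balls can be kept. When $\Delta<1/2$ we keep only unusually old balls, and $z_*$ balances their number against their correlation.

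For the lower bound we construct a chain in which a perturbation of size $\gamma^{-i}$ at one ball imitates a unit change of the target among its descendants exactly $i$ units older. Covering the tree by such sets of descendants bounds the available information. The details are in Section 5. □

To compare with the occupation measure, note that (1) holds throughout the disc $|\bar\lambda|\le\lambda\gamma$ exactly when $R:=\lambda(1-\gamma)/(1-\lambda\gamma)>1/2$. The worst exponent of $\mu_n$ over that disc is $\min(R,1/2)$; see [3, 4, 8]. The inequality $\log x\le x-1$ gives

$$R\le\frac{\Delta}{1+\Delta},\qquad\text{and}\qquad \xi\ge\frac{4\Delta}{(1+2\Delta)^2}\quad\text{if }\Delta\le\tfrac12 .$$

Both become equalities as $\lambda\to1$ with $\Delta$ fixed. In that limit $1+\Delta$ is the ratio of the second decay rate to the first, and the exponents are as follows.

| Ratio $1+\Delta$ | $11/10$ | $5/4$ | $3/2$ | $2$ |
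|---|---|---|---|---|
| Occupation measure | $1/11$ | $1/5$ | $1/3$ | $1/2$ |
| Optimal estimator | $5/18$ | $4/9$ | $1/2$ | $1/2$ |

Two remarks delimit the result.

- Uniformity in $d$ is essential for the lower bounds. For one fixed chain, the principal eigenvector of the empirical transition matrix eventually converges at rate $n^{-1/2}$, but this requires visiting every state.
- The theorem concerns the whole class. An individual chain whose other eigenvalues are far from the positive axis may satisfy (1) although $\Delta\le1/2$.

## 4. An Optimal Estimator and Variations on the Algorithm

For $1\le z<1/\lambda$ set

$$\rho(z)=\frac1{1-\lambda z},\qquad m(z)=\lambda z\rho(z)^2,\qquad \rho=\rho(1),\qquad m=m(1).$$

Note that $\Delta=m\ell/\rho$.

### 4.1. Trimming by Age

Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of the urn. The root is born at time $0$, and the balls of tour $n$ are born at time

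$$s_n=\sum_{k=1}^nE_k/|\mathcal T_{k-1}|.$$

For an integer $j$, let $\mathcal Z_j$ be the set of balls born by time $j$, and let $v[j]$ be the most recent ancestor of $v$ in $\mathcal Z_j$. Given a slope $a\ge0$ and integers $0\le b\le L$, define

$$\mathcal K(b,L)=\{v\in\mathcal Z_L:\ A_v-A_{v[j]}\ge a(L-j)\ \text{ for } j=b,\dots,L\}.$$

The *trimmed estimator* $\hat f_n$ is the average of $f(X_v)$ over $\mathcal K(b,L)$, where

$$L=\lfloor s_n\rfloor,\qquad b=\min\big(L,\lceil4\log(L+1)\rceil\big).$$

It is zero if this set is empty. It uses only the first $n$ tours.

**Theorem 4.1.** *(i) If $\Delta>1/2$ and $\rho/(2\ell)<a<m$, then*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal Q}\mathbb P\big(n^{1/2}|\hat f_n-\mu_*'f|>x\big)=0.$$

*(ii) If $\Delta\le1/2$ and $a=m(z_*)$, then for some $K$,*

$$\sup_{\mathcal Q}\mathbb P\big(|\hat f_n-\mu_*'f|>n^{-\xi}(\log n)^K\big)\to0.$$

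In the two-state counterexample of [5] we have $Q\bar f=0$, so $\gamma$ can be taken arbitrarily small. Every slope $a\in(0,m)$ then restores the square-root rate.

### 4.2. Doeblinization

Replacing $Q$ by $\alpha Q$, with $0<\alpha<1$, shortens the tours and preserves $\mu_*$. It was observed in [5] that this can slow the convergence of $\mu_n$.

The operation maps $\mathcal N(\lambda,\gamma)$ onto $\mathcal N(\alpha\lambda,\gamma)$. By Theorem 3.1, some estimator has the square-root rate uniformly over the resulting class if and only if

$$\alpha\lambda(1+2\ell)>1.$$

Taking $z=(\alpha\lambda)^{-1/2}$ in (3) shows that the optimal exponent tends to zero with $\alpha$.

### 4.3. Other Step Sizes and Reversible Chains

Fix $q>0$. Give the balls of tour $k$ weight $\omega_k=(k+1)^{q-1}$, counting the root as tour $0$, and select balls in proportion to their weights. This corresponds to step sizes of order $q/n$, and is a tour-by-tour version of the weights in [4]. Let $r_n^{(q)}$ be the minimax error for this algorithm.

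**Proposition 4.1.** *If $q\Delta<1/2$, then $r_n^{(q)}(\mathcal N)\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

Thus no fixed $q$ gives a dimension-free square-root rate for every gap, whatever averaging is applied afterwards.

The last result returns to $q=1$. It shows that the obstruction does not require complex eigenvalues.

**Proposition 4.2.** *If $2\lambda\sqrt{1-\gamma^2}\,\operatorname{arccosh}(1/\gamma)<1-\lambda$, then $r_n(\mathcal R)\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$.*

As $\lambda\to1$, this condition says that the ratio of decay rates is below $5/4$. The critical ratio for reversible chains therefore lies in $[5/4,3/2]$. We do not determine it.

## 5. Proofs of Main Results

The constants $c,K$ may change from line to line. They never depend on $d$, $n$, $L$ or the member of the class.

### 5.1. Proof of Theorem 4.1: Upper Bounds

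#### 5.1.1. Moments

With the birth times $s_n$, each ball starts tours at the points of an independent Poisson process of rate one [3]. Let $\mathcal F_j$ be the history up to time $j$. Given $\mathcal F_j$, the families $\{v:v[j]=u\}$, $u\in\mathcal Z_j$, evolve as independent urns started from the states $X_u$. A subscript $x$ will indicate that $X_o=x$.

Define $p_t(j)$ by $\sum_tp_t(j)y^t=\exp(j/(1-y))$. For a line of descent through $k$ tours, the birth times range over a simplex of volume $j^k/k!$, and each tour contributes any number of transitions, possibly zero. Summing over $k$ gives

$$\mathbb E_x\sum_{v\in\mathcal Z_j}I(A_v=t)\,g(X_v)=p_t(j)\,Q^tg(x).\tag{5}$$

With $R_z=(I-zQ)^{-1}$, it follows that $\mathbb E_x\sum_{v\in\mathcal Z_j}z^{A_v}g(X_v)=e^{jR_z}g(x)$.

By the branching property, if the age increments in $L$ successive unit intervals are prescribed to be $t_1,\dots,t_L$, the corresponding expectation is

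$$p_{t_1}(1)\cdots p_{t_L}(1)\,Q^{t_1+\dots+t_L}g(x).\tag{6}$$

Let $W$ be a random walk whose steps equal $t$ with probability $p_t(1)(\lambda z)^te^{-\rho(z)}$. The steps have mean $m(z)$, finite variance and support $\{0,1,\dots\}$. By (2) and (6), the expected number of balls of $\mathcal Z_L$ whose increments lie in a set $\mathcal B$ is within a factor $C$ of

$$e^{\rho(z)L}\,\mathbb E\big[z^{-W_L};\ \text{the steps of }W\text{ lie in }\mathcal B\big].\tag{7}$$

**Lemma 5.1.** *Let $a\ge0$ and $1\le z<1/\lambda$, and suppose that $h:=\rho(z)-a\log z>0$. For $L\ge1$, the sum $S=\sum_{v\in\mathcal K(b,L)}\bar f(X_v)$ satisfies*

$$\mathbb ES^2\le Ke^{hL}z^{ab}\sum_{k=0}^{L-1}e^{\rho(z)k}(\gamma^2/z)^{a\min(k,L-b)}.\tag{8}$$

*Also, $\mathbb E_x|\mathcal K(0,L)|^2\le Ke^{2hL}$ for every $x$.*

*Proof of Lemma 5.1:* We first treat one unit of time. For a function $F\ge0$, put

$$\Psi_F(x)=\mathbb E_x\Big[\sum_{v\in\mathcal Z_1}z^{A_v}F(X_v)\sum_{\tilde v\in\mathcal Z_1}F(X_{\tilde v})\Big].$$

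Classify the pairs $(v,\tilde v)$ by their most recent common ancestor $u$. Given the state and birth time of $u$, the continuation of its tour is independent of the Poisson family of tours started from $u$. In each pair, either one ball is $u$ or the two descend from different children of $u$. The expected contribution of $u$ is therefore at most $z^{A_u}$ times the product of two first moments, which are bounded by $R_ze^{R_z}F(X_u)$ and $R_1e^{R_1}F(X_u)$. Hence

$$\Psi_F\le e^{R_z}\big[(R_ze^{R_z}F)\cdot(R_1e^{R_1}F)\big],$$

where the product is pointwise.

The operator $Q^t$ has norm at most $C\lambda^t$ for the supremum norm. The same holds on $L^2(\mu_*)$, because $(Q^tg)^2\le(Q^t\mathbf e)(Q^tg^2)$. Consequently,

$$\mu_*'\Psi_F\le K\|F\|^2,\qquad \max\Psi_F\le K(\max F)^2.\tag{9}$$

Now expand $S^2$. Every ball of $\mathcal K(b,L)$ has age at least $a(L-b)$. The diagonal terms therefore have expectation at most $4Ce^{\rho(z)L}z^{-a(L-b)}$, which is absorbed by the term $k=0$ in (8).

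For $v\ne\tilde v$, let $j<L$ be the last integer with $v[j]=\tilde v[j]$. Fix $j$, and put $k=L-j-1$ and $\bar k=\min(k,L-b)$. For $u\in\mathcal Z_{j+1}$, let $S_u$ be the part of $S$ coming from balls with $v[j+1]=u$. These sums are independent given $\mathcal F_{j+1}$. By (6),

$$\mathbb E(S_u\mid\mathcal F_{j+1})=\sum_t\beta_t\,Q^t\bar f(X_u),\qquad 0\le\beta_t\le p_t(k).$$

The definition of $\mathcal K(b,L)$ forces $\beta_t=0$ unless $t\ge a\bar k$ and $A_u+t\ge a(L-b)$. Setting $F=\sum_{t\ge a\bar k}p_t(k)z^t|Q^t\bar f|$, we obtain

$$|\mathbb E(S_u\mid\mathcal F_{j+1})|\le\min\big(z^{A_u-a(L-b)},\,z^{-a\bar k}\big)F(X_u),\qquad \|F\|\le Ce^{\rho(z)k}\gamma^{a\bar k}.$$

Use the first entry of the minimum for $v[j+1]$ and the second for $\tilde v[j+1]$. By (9) and $\nu\le C\mu_*$, the pairs with this value of $j$ contribute at most

$$z^{-a(L-b)-a\bar k}\,\nu'e^{jR_z}\Psi_F\le Kz^{-a(L-b)}e^{\rho(z)(j+2k)}(\gamma^2/z)^{a\bar k}.$$

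Since $j+2k\le L+k$, summing over $j$ proves (8).

For the last assertion, repeat the calculation with $b=0$, with $\mathbf e$ in place of $\bar f$, with $1$ in place of $\gamma$, and with the supremum bound in (9). The result is $Ke^{hL}\sum_{k<L}e^{hk}\le Ke^{2hL}$. □

#### 5.1.2. The Number of Retained Balls

We use two choices of parameters.

- Case A: $z=1$, $0\le a<m$ and $\kappa=0$. Here $h=\rho$.
- Case B, for $\Delta\le1/2$: $z=z_*$, $a=m(z_*)$ and $\kappa=3/2$.

In Case B, equation (4) gives

$$\rho(z)=a(\log z+2\ell),\qquad h=2a\ell=2\xi\rho.\tag{10}$$

**Lemma 5.2.** *In both cases, for all $x$ and $L\ge1$,*

$$\mathbb P_x\big(|\mathcal K(0,L)|\ge ce^{hL}L^{-\kappa}\big)\ge cL^{-2\kappa}.$$

*Proof of Lemma 5.2:* Reversing the order of the steps in (7) gives

$$\mathbb E_x|\mathcal K(0,L)|\ge C^{-1}e^{\rho(z)L}\,\mathbb E\big[z^{-W_L};\ W_i\ge ai\text{ for all }i\le L\big].$$

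In Case A the walk $W_i-ai$ has positive drift, so it stays nonnegative forever with positive probability.

In Case B the local limit theorem gives $\mathbb P(W_L=\lceil aL\rceil)\ge cL^{-1/2}$. On this event, some cyclic shift of the steps keeps $W_i-ai$ nonnegative, namely one that starts just after a minimum. By exchangeability, the last expectation is at least $cz^{-aL}L^{-3/2}$.

In both cases $\mathbb E_x|\mathcal K(0,L)|\ge ce^{hL}L^{-\kappa}$. The Paley–Zygmund inequality and Lemma 5.1 complete the proof. □

**Lemma 5.3.** *The variables $\log|\mathcal Z_j|-\rho j$, $j\ge0$, and $s_n-\rho^{-1}\log n$, $n\ge1$, are tight, uniformly over $\mathcal Q$.*

*Proof of Lemma 5.3:* By (5), $\mathbb E|\mathcal Z_j|\le Ce^{\rho j}$. For the other direction, apply Lemma 5.2 with $a=0$ to the families of the balls in $\mathcal Z_k$. Taking $c<1$, we get

$$\mathbb P\big(|\mathcal Z_j|<ce^{\rho(j-k)}\big)\le\mathbb E(1-c)^{|\mathcal Z_k|}$$

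for $j>k$, and the left side vanishes for $j\le k$. Each tour adds at least one ball, so $|\mathcal Z_k|$ dominates a Yule process. The right side therefore tends to zero uniformly as $k\to\infty$. This proves the first assertion.

The second follows from the first. Indeed, $s_n\le j$ implies $|\mathcal Z_j|>n$. Conversely, given $\mathcal F_j$, the number of tours in $(j,j+1]$ dominates a Poisson variable with mean $|\mathcal Z_j|$. □

*Proof of Theorem 4.1:* Use Case A for (i) and Case B for (ii). First let $L$ be deterministic and large, with $b=\lceil4\log(L+1)\rceil$.

By Lemma 5.3, the event $|\mathcal Z_b|\ge\varepsilon e^{\rho b}$ has probability close to one when $\varepsilon$ is small. The set $\mathcal K(b,L)$ is the disjoint union of the sets $\mathcal K(0,L-b)$ of the families of $\mathcal Z_b$. Call a family successful if it satisfies the event in Lemma 5.2. Given $\mathcal F_b$, the successes are independent. Since $\rho>1$, their expected number is at least

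$$c\varepsilon e^{\rho b}L^{-2\kappa}\ge c\varepsilon L$$

on the event above. Chebyshev's inequality then shows that, with conditional probability tending to one,

$$|\mathcal K(b,L)|\ge c\varepsilon\,e^{\rho b+h(L-b)}L^{-3\kappa}.\tag{11}$$

In (i) we have $2a\ell>\rho$. The sum in (8) is at most

$$\sum_{k\ge0}e^{(\rho-2a\ell)k}+be^{\rho L-2a\ell(L-b)},$$

which is bounded in $L$. Thus $\mathbb ES^2\le Ke^{\rho L}$, while the right side of (11) is $c\varepsilon e^{\rho L}$. The error $S/|\mathcal K(b,L)|$ is therefore $O_{\mathbb P}(e^{-\rho L/2})$, uniformly over $\mathcal Q$.

In (ii), by (10), each term of the sum in (8) is at most $e^{\rho(z)b}$. Since $b=O(\log L)$, we get $\mathbb ES^2\le e^{hL}L^K$. By (10) and (11), the error is uniformly $O_{\mathbb P}(e^{-\xi\rho L}L^K)$.

Finally, by Lemma 5.3, outside an event of arbitrarily small probability $\lfloor s_n\rfloor$ takes one of boundedly many values $\rho^{-1}\log n+O(1)$. A union bound over these values proves both statements, after increasing $K$ in (ii). □

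This also proves the upper bounds in Theorem 3.1.

### 5.2. Proof of Theorem 3.1: Lower Bounds

From now on $Q=\lambda P$. The tour lengths are then independent geometric variables, and the law of $\mathcal T_n$ does not depend on $P$. Given the tree, a fresh ball $v\ne o$ obtains its state by a $P$-transition from its parent $v^-$. This remains true for the weighted algorithm of Section 4.3, so Lemmas 5.4 and 5.5 apply to it as well.

#### 5.2.1. The Hard Chains

Let $B$ be the $D\times D$ matrix defined by $(By)_i=x_iy_{\pi(i)}$, where $\pi$ is a permutation and $|x_i|\le\gamma$. Let $w\in\mathbb R^D$ have Euclidean norm $|w|=1$.

Given vectors $\varphi_v\in\mathbb R^D$ indexed by the fresh balls, define $H_o=\varphi_o$ and $H_v=BH_{v^-}+\varphi_v$ for fresh $v\ne o$. For copies, put $H_v=H_{v^-}$. Set

$$\mathcal I=\sum_{v\text{ fresh}}\big(|\varphi_v|^2+(1-w'H_v)^2\big).$$

**Lemma 5.4.** *Let $J\ge1$. Suppose that the $\varphi_v$ can be chosen as functions of $\mathcal T_n$ so that $\mathbb P(\mathcal I\le J)\ge0.9$. Then*

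$$r_n(\mathcal C)\ge\tfrac1{20}\sqrt{(1-\gamma^2)/J},$$

*with $\mathcal C=\mathcal N$ if all $x_i=\gamma$, and with $\mathcal C=\mathcal R$ if $\pi$ is the identity.*

*Proof of Lemma 5.4:* We compare two Gaussian models, approximate them by finite chains, and then relabel the states.

*Step 1: Gaussian models.* Let $\Lambda=\operatorname{diag}(\sqrt{1-x_i^2})$. Take independent standard Gaussian vectors $G_o,\eta_v\in\mathbb R^D$ and standard Gaussian variables $\zeta_v$. For fresh balls define

$$G_v=BG_{v^-}+\Lambda\eta_v\quad(v\ne o),\qquad Y_v=\operatorname{sign}(\theta+w'G_v+\zeta_v).$$

Copies inherit both values.

In the model with parameter $0$, translate $G_o$ by $\theta\varphi_o$, each $\eta_v$ by $\theta\Lambda^{-1}\varphi_v$, and each $\zeta_v$ by $\theta(1-w'H_v)$. Every $w'G_v+\zeta_v$ then increases by $\theta$, so $Y$ acquires its law under the parameter $\theta$. The translation has squared length at most $\theta^2\mathcal I/(1-\gamma^2)$.

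Translating a standard Gaussian law changes it in total variation by at most half the length of the translation. Take $\theta_1=\frac15\sqrt{(1-\gamma^2)/J}$. The laws of $(\mathcal T_n,Y)$ for $\theta=0$ and $\theta=\theta_1$ are then at distance at most $0.1+\mathbb P(\mathcal I>J)\le0.2$.

*Step 2: finite chains.* A state is a triple $(\sigma,\iota,y)$ with $\sigma\in\{\pm1\}^{D\times M}$, $\iota\in\{1,\dots,U\}$ and $y=\pm1$. Write $G(\sigma)=M^{-1/2}\sum_{k=1}^M\sigma(\cdot,k)$. A transition of $P$ consists of three draws:

1. independent new spins $\tilde\sigma(i,k)$ with means $x_i\sigma(\pi(i),k)$;
2. an independent uniform label $\tilde\iota$;
3. a sign $\tilde y$, equal to $1$ with probability $\Phi(\theta+w'G(\tilde\sigma))$, where $\Phi$ is the standard normal distribution function.

All entries of $P$ are positive, and $\sigma$ is uniform under $\mu_*$. Take $f=y$ and $\nu=\mu_*$.

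On $L^2(\mu_*)$, the operator $P$ preserves the functions of $\sigma$ and annihilates their orthogonal complement. It sends the product of the spins in a set $\mathcal S$ to $\prod_{(i,k)\in\mathcal S}x_i$ times the product of the spins in the permuted set. If all $x_i=\gamma$, it acts on the span of the products of $j$ spins as $\gamma^j$ times a unitary operator. If $\pi$ is the identity, it is diagonal in this orthonormal basis. In both cases the non-principal eigenvalues have modulus at most $\gamma$. So the triple belongs to $\mathcal N$ or to $\mathcal R$, respectively.

Given the tree, the $M$ columns of spins are independent and identically distributed. Each starts with mean zero and covariance $I$. At a transition it is multiplied by $B$ and receives a conditionally centered innovation with covariance $\Lambda^2$. By the multivariate Central Limit Theorem, $(G(\sigma_v))_v$ converges in law to $(G_v)_v$ as $M\to\infty$.

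Since $\Phi$ is continuous and $(\mathcal T_n,Y)$ takes countably many values, the joint law of the tree and the signs converges in total variation to that of Step 1. Also, $\mu_*'f=0$ for $\theta=0$, whereas for $\theta=\theta_1\le1/5$,

$$\mu_*'f\to2\Phi(\theta_1/\sqrt2)-1>\theta_1/2.$$

Fix $M$ so that the two targets differ by more than $\theta_1/2$ and the two laws are at distance at most $0.3$.

*Step 3: relabelling.* Rename the pairs $(\sigma,\iota)$ by a uniformly random bijection onto $\{1,\dots,2^{DM}U\}$. Every bijection gives a member of the class, with the same state space and the same $f$.

For large $U$, the labels $\iota$ of the fresh balls are distinct with probability at least $0.9$. On that event, given the tree and the signs, their new names form a uniform sample without replacement, whatever the value of $\theta$. Hence the two mixture laws of everything the estimator observes are at distance at most $0.4$.

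An estimator with error at most $\theta_1/4$, with probability at least $3/4$ throughout the class, would force this distance to be at least $1/2$. Therefore $r_n(\mathcal C)\ge\theta_1/4$. □

#### 5.2.2. Covers of the Genealogy

For a ball $u$ and an integer $i\ge0$, say that the pair $(u,i)$ *covers* the descendants of $u$ of age $A_u+i$. Its *cost* is $\gamma^{-2i}$. A *cover* of a tree is a finite collection of pairs that covers every ball, and its cost is the sum of their costs.

**Lemma 5.5.** *If $\mathcal T_n$ has a cover of cost at most $J$ with probability at least $0.95$, then $r_n(\mathcal N)\ge cJ^{-1/2}$.*

*Proof of Lemma 5.5:* Choose $D$ so that all ages in $\mathcal T_n$ are less than $D$ with probability at least $0.95$. Index the basis vectors $\mathbf e_i$ by the integers modulo $D$, and take $B\mathbf e_i=\gamma\mathbf e_{i-1}$ and $w=\mathbf e_0$.

Suppose that the cover exists and that all ages are less than $D$. In each pair $(u,i)$, replace $u$ by its nearest fresh ancestor. That ancestor has the same age, so the covered set can only grow.

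If two covered sets meet, they concern the same age and one base ball descends from the other, so they are nested. Keep one pair for each maximal nonempty set. Every ball is now covered exactly once, and each retained $i$ is less than $D$.

Let $\varphi_u=\sum\gamma^{-i}\mathbf e_i$, the sum being over the retained pairs $(u,i)$. For $0\le i,t<D$ we have $w'B^t\gamma^{-i}\mathbf e_i=I(t=i)$. Thus $w'H_v$ counts the retained pairs covering $v$, and equals $1$. It follows that $\mathcal I=\sum_u|\varphi_u|^2\le J$, and Lemma 5.4 applies. □

*Proof of the lower bounds in Theorem 3.1:* By Lemma 5.3, there is a deterministic integer $L$ such that

$$L=\rho^{-1}\log n+O(1),\qquad \mathbb P(\mathcal T_n\subset\mathcal Z_L)\ge0.99.\tag{12}$$

On this event a cover of $\mathcal Z_L$ restricts to a cover of $\mathcal T_n$. By Markov's inequality and Lemma 5.5, it suffices to bound the expected cost of a cover of $\mathcal Z_L$.

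Given an integer $t_0$, use the pairs $(o,i)$ for $i<t_0$ and the pairs $(v,0)$ for $A_v\ge t_0$. For any $z\ge1$, the cost is at most

$$Ke^{2\ell t_0}+z^{-t_0}\sum_vz^{A_v}.\tag{13}$$

Take $z=z_*$, so that the last sum has expectation $e^{\rho(z_*)L}$, and let $t_0=\lceil\rho(z_*)L/(\log z_*+2\ell)\rceil$. The expected cost is then at most $Ke^{2\xi\rho L}\le Kn^{2\xi}$. This gives $r_n(\mathcal N)\ge cn^{-\xi}$ for every $\Delta$.

Now let $\Delta=1/2$, so that $2m\ell=\rho$. For each $j\le L$, use all pairs $(u,i)$ with $u\in\mathcal Z_j$ and $0\le i\le m(L-j)-L^{1/4}$. Their expected cost is at most

$$K\sum_{j=0}^Le^{\rho j}e^{2\ell(m(L-j)-L^{1/4})}=K(L+1)e^{\rho L-2\ell L^{1/4}}=o(n).$$

A ball $v$ left uncovered satisfies $A_v-A_{v[j]}>m(L-j)-L^{1/4}$ for all $j\le L$. By (7) with $z=1$, the expected number of such balls is at most

$$e^{\rho L}\,\mathbb P\Big(\min_{i\le L}(W_i-mi)>-L^{1/4}\Big).$$

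The walk $W_i-mi$ is centered with positive finite variance, so this is $o(n)$ by Donsker's theorem. Cover each remaining ball $v$ by $(v,0)$. The total expected cost is $o(n)$, and hence $n^{1/2}r_n(\mathcal N)\to\infty$. □

## 6. Proof of Proposition 4.1

Since $q\Delta<1/2$, we can choose $\delta$ with $qm/\rho<\delta<1/(2\ell)$. The derivative of $\rho(z)$ with respect to $\log z$ at $z=1$ is $m$. We can therefore fix $z\in(1,1/\lambda)$ with

$$\beta:=q(\rho(z)/\rho-1)<\delta\log z.$$

Let $V_n$ be the total weight of $\mathcal T_n$, and let $M_n$ be the weighted sum of $z^{A_v}$ over $\mathcal T_n$. A tour started at age $t$ adds $\rho(z)z^t$, in expectation, to the unweighted sum. Conditionally on the first $n$ tours, $M_{n+1}$ thus has mean

$$M_n\big(1+\rho(z)\omega_{n+1}/V_n\big).$$

Dividing $M_n$ by the product of the preceding factors gives a nonnegative martingale, which is almost surely bounded. The strong law for the tour lengths and summation by parts give $V_n\sim\rho n^q/q$. Hence $\omega_{n+1}/V_n\sim q/(\rho n)$, and $M_n/V_n\le n^{\beta+o(1)}$ almost surely.

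The increasing process $\sum_{v\in\mathcal T_n}z^{A_v}$ has compensator

$$1+\rho(z)\sum_{k<n}M_k/V_k\le n^{1+\beta+o(1)}.$$

Fix $\varepsilon>0$, stop the process just before this predictable sequence exceeds $n^{1+\beta+\varepsilon}$, and apply Markov's inequality. We find that $\sum_{v\in\mathcal T_n}z^{A_v}\le n^{1+\beta+2\varepsilon}$ with probability tending to one.

Apply (13) to $\mathcal T_n$ with $t_0=\lceil\delta\log n\rceil$. With probability tending to one, the cost is at most

$$Kn^{2\ell\delta}+n^{1+\beta+2\varepsilon-\delta\log z}.$$

Both exponents are less than one for small $\varepsilon$, and Lemma 5.5 completes the proof. □

## 7. Proof of Proposition 4.2

Put $\chi=\operatorname{arccosh}(1/\gamma)$. The hypothesis allows us to choose $\delta$ with

$$m\sqrt{1-\gamma^2}<\delta<\rho/(2\chi).$$

Take $L$ as in (12) and an even integer $D=\delta L+O(1)$. Let $T_D$ be the Chebyshev polynomial of degree $D$, and let $x_1,\dots,x_D$ be the zeros of $T_D(x/\gamma)$. Define

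$$c_i=\prod_{j\ne i}\frac{1-x_j}{x_i-x_j}=\frac{\gamma\,T_D(1/\gamma)}{(1-x_i)\,T_D'(x_i/\gamma)},$$

where $T_D'$ denotes the derivative.

We apply Lemma 5.4 with $B=\operatorname{diag}(x_i)$, $w=D^{-1/2}\mathbf e$, $\varphi_o=D^{1/2}(c_i)_i$, and all other $\varphi_v=0$. Since $|T_D'|\ge D$ at the zeros of $T_D$,

$$|\varphi_o|^2\le(1-\gamma)^{-2}\,T_D(1/\gamma)^2\le Ke^{2\delta\chi L}.$$

Moreover, $1-w'H_v=\psi(A_v)$, where $\psi(t)=1-\sum_ic_ix_i^t$. Partial fractions give

$$(1-s)\sum_{t\ge0}\psi(t)s^t=\prod_{i=1}^D\frac{(1-x_i)s}{1-x_is}=\frac{T_D(1/\gamma)}{T_D(1/(\gamma s))}.$$

The zeros come in pairs $\pm x_i$, so the product has nonnegative coefficients. It equals one at $s=1$. It is therefore a probability generating function, and $\psi$ is the corresponding distribution function. Chernoff's bound at $s=z^{-1/2}$, for $1<z<1/\lambda$, yields

$$\psi(t)^2\le z^t\left(\frac{T_D(1/\gamma)}{T_D(\sqrt z/\gamma)}\right)^2.$$

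Using (5) and $T_D(y)=\cosh(D\operatorname{arccosh}y)$ for $y\ge1$, we obtain

$$\mathbb E\sum_{v\in\mathcal Z_L}\psi(A_v)^2\le K\exp\Big(L\big[\rho(z)-2\delta\big(\operatorname{arccosh}(\sqrt z/\gamma)-\chi\big)\big]\Big).$$

At $z=1$ the bracket equals $\rho$, and its derivative with respect to $\log z$ is $m-\delta/\sqrt{1-\gamma^2}<0$. It is thus less than $\rho$ for some $z>1$. We also have $2\delta\chi<\rho$.

By (12) and Markov's inequality, there is $\varepsilon>0$ such that $\mathbb P(\mathcal I\le n^{1-3\varepsilon})\ge0.9$ for all large $n$. Lemma 5.4 now gives the result. □
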